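# Limits of Utility-Based Power Control with QoS Support: How Often the Adjoint Network Must Be Used

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for utility-based power control alternate between transmissions in a network and in its adjoint. We prove worst-case lower bounds on both kinds of rounds, valid even for a central controller with exact measurements. The setting is $K$ users, a polynomial dynamic range and an $\alpha$-fair cost with fixed $\alpha\ge2$. For a constant approximation ratio, deterministic algorithms need $K^{1/3-o(1)}$ rounds under hard QoS support. Under soft support with tolerance $\varepsilon=K^{-o(1)}$, they need $\Omega(\varepsilon^{-1}\log K)$ adjoint rounds unless they use $K^{1-o(1)}$ rounds in total, and $O(\varepsilon^{-1}\log^3K)$ rounds suffice. Randomized algorithms with a constant ratio and a fixed number $r$ of adjoint rounds need $K^{1/(r+1)-o(1)}$ rounds. Without the adjoint network, and at a fixed tolerance, $K/R$ rounds are necessary and sufficient for a ratio $R\le K$, up to polylogarithmic factors.**

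## I. Introduction

Utility-based power control optimizes an aggregate function of the signal-to-interference ratios (SIRs). Stańczak, Feistel, Boche and Wiczanowski [1] added quality of service (QoS) requirements to this problem in two ways. Hard support imposes SIR targets as constraints, whereas soft support approaches them through a steep penalty. An iteration of their distributed algorithms consists of two transmissions. A forward transmission tells each link how much interference it receives. A transmission in the *adjoint network* [2], where transmitters and receivers change roles, tells it how much harm it causes.

Reference [1] argues for soft support and observes that steep penalties slow the iteration down, but it does not bound the number of transmissions. We ask how many transmissions any better algorithm could save. Adjoint transmissions matter most, since they require reciprocal channels and a separate signaling phase.

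To exclude purely local obstacles, we give all measurements, without error, to a controller with unlimited computing power. Let $T$ be the total number of rounds and $r$ the number of adjoint rounds. The cost must be within a factor $R$ of the optimum, and the targets may be missed by a factor $e^{-\varepsilon}$, where $0\le\varepsilon\le1$. For a fixed fairness parameter $\alpha\ge2$ and a dynamic range that is polynomial in $K$ and at least $4K^4$, we obtain the following worst-case results.

(a) Every deterministic algorithm satisfies (Proposition 1)
$$RT\,(r+1)^2e^{(\alpha-1)\varepsilon r}=\Omega(K/\log^2K).$$
Thus hard support takes polynomially many rounds for constant $R$.

(b) Every randomized algorithm with fixed $r$ satisfies $RT\ge K^{1/(r+1)-o(1)}$. If $RT$ is polylogarithmic, then $r=\Omega(\sqrt{\log K/\log\log K})$ (Proposition 3).

(c) For fixed $\varepsilon>0$, the trade-off $RT\approx K$ is attained with $r=0$, up to polylogarithmic factors (Proposition 4).

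(d) With the adjoint network and $\varepsilon>0$, the ratio $e^{\varepsilon}$ is attained deterministically in $O(\varepsilon^{-1}\log^3(K/\varepsilon))$ rounds (Proposition 5). So the scale $r\approx1/\varepsilon$ in (a) is correct up to logarithms.

For the penalty problem of [1] itself, Proposition 2 gives a deterministic lower bound on $r$ that is linear in the penalty parameter, provided that $T\le K^{1-\eta}$ and the parameter is at most $K^{\eta/4}$ for a fixed $\eta>0$.

Section II introduces the model and discusses earlier work. Section III proves the lower bounds, and Section IV gives the algorithms.

## II. System Model, Assumptions and Definitions

There are $K\ge2$ users with individual power limits, normalized so that $p\in[0,1]^K$. We assume the following.

(A.1) $\mathrm{SIR}_k(p)=p_k/I_k(p)$ with $I_k(p)=(Vp+z)_k$, where the gain matrix $V\ge0$ has zero diagonal.

(A.2) $z_k\ge1/\kappa$ and $I_k(\mathbf 1)\le\kappa$ for all $k$. We call $\kappa\ge2$ the *dynamic range*.

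User $k$ has a target $\gamma_k\ge0$ and a weight $w_k\ge0$, with $w\ne0$. It is a *QoS user* if $\gamma_k>0$ and a *best-effort user* otherwise. For $\alpha\ge2$ and $q:=\alpha-1$, the problem with hard QoS support is
$$F^*:=\min\{F(p):\mathrm{SIR}_k(p)\ge\gamma_k\ \forall k\},\qquad F(p):=\sum_{k:\,w_k>0}w_k\,\mathrm{SIR}_k(p)^{-q}.$$
Up to the factor $1/q$, this is [1, (6)] with the utility functions [1, (25)]. We also assume

(A.3) $F^*<\infty$.

*Definition 1:* Let $R\ge1$ and $0\le\varepsilon\le1$. A power vector $p$ is an *$(R,\varepsilon)$-solution* if $F(p)\le RF^*$ and $\mathrm{SIR}_k(p)\ge e^{-\varepsilon}\gamma_k$ for all $k$. Support is *hard* if $\varepsilon=0$ and *soft* otherwise.

*Definition 2:* An algorithm knows all data except $V$. In a *forward round* it chooses $x\in\mathbb R^K$ and receives $Vx$. In an *adjoint round* it chooses $y\in\mathbb R^K$ and receives $V^Ty$. A *$(T,r)$-algorithm*, with $T\ge\max\{r,1\}$, uses at most $T$ adaptively chosen rounds, at most $r$ of them adjoint, and then outputs a power vector.

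With exact measurements, $t$ iterations of the primal-dual, barrier or penalty method of [1] form a deterministic $(2t,t)$-algorithm. Note that $K$ forward rounds reveal $V$.

We write $\bar x$ for the mean of the entries of a vector $x$. Except in Proposition 2, $\alpha$ is fixed, and all unspecified constants may depend on it.

### A. Earlier work

The iteration of Foschini and Miljanic [3] approaches feasible targets by forward rounds alone, and its convergence time is bounded in [4]. It does not optimize a utility. The utility-based methods of [1], [2], [5] use adjoint transmissions or exchange prices. These papers analyze particular algorithms.

Lower bounds for all algorithms that access a matrix through products are known for problems of linear algebra [6]–[9]. For instance, solving an $n\times n$ system without the transpose takes $\Omega(n)$ products even for condition number one [7]. These bounds either forbid transposed products or count both kinds together, and they do not address power control. We know of no earlier trade-off between forward and adjoint rounds for this problem. The usual distance argument for local algorithms does not give one, because a controller can learn a sparse network from a few exact products.

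Several of our tools are borrowed. Lemma 2 uses extreme-point rounding in the manner of Beck and Fiala [10]. The layered networks and the induction in Section III-C are inspired by pointer chasing and round elimination [11]–[13]. Gaussian perturbations are used against exact queries in [14], [15]. Section IV-A uses a threshold form of greedy submodular covering [16], [17]. Section IV-B adapts Sherman's area-convex regularizer [18], in the form studied in [19], and an optimistic update [20] to the case where the entries of $V$ are unknown.

## III. Lower Bounds

### A. Layered networks

Consider layers $0,\dots,r+1$ of sizes $n_0=1,n_1,\dots,n_{r+1}$, with total size at most $K$. Let $M_i\in\mathbb R_+^{n_i\times n_{i+1}}$, $0\le i\le r$, be *blocks* such that all products $M_i\cdots M_j$ have row sums at most $K$. Put $\zeta=1/(4K^2)$, and define a gain matrix $V^\circ$ and the noise as follows.

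- The user in layer $0$ hears layer $1$ through $M_0/(12\zeta)$ and has noise $1/4$.
- For $1\le i\le r$, layer $i$ hears layer $i+1$ through $M_i$ and has noise $\zeta/K^2$.
- Layer $r+1$ hears nobody and has noise $\zeta$. Any remaining users hear nobody and have noise $1/4$.

The users in layer $r+1$ have $\gamma_k=0$ and $w_k=1$. All others have $\gamma_k=1$ and $w_k=0$.

A *layered network* is obtained by increasing each off-diagonal entry of $V^\circ$ by at most $\nu:=1/(8K^6)$. It satisfies (A.2) with $\kappa=4K^4$. Let $p_{[i]}$ be the part of $p$ in layer $i$, and put
$$f:=M_0M_1\cdots M_r,\qquad x(p):=p_{[r+1]}/\zeta .$$

*Lemma 1:* In a layered network, the following hold.

(i) The best-effort SIRs under $p$ are at most $x(p)$. If $p$ meets the targets up to a factor $e^{-\varepsilon}$, for any $\varepsilon\ge0$, then $fx(p)\le12e^{\varepsilon(r+1)}$.

(ii) If $x\in(0,K]^{n_{r+1}}$ and $fx\le1$, then some power vector meets all targets strictly and gives best-effort SIRs of at least $x/2$.

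*Proof:* The first claim is clear. For the second, combine $p_{[i]}\ge e^{-\varepsilon}M_ip_{[i+1]}$, $1\le i\le r$, with $1\ge p_{[0]}\ge e^{-\varepsilon}M_0p_{[1]}/(12\zeta)$.

For (ii), let $\mu=1+1/(r+1)$ and $p_{[r+1]}=\zeta x$. For $i=r,\dots,0$, give each user of layer $i$ a power equal to $\mu$ times its interference plus noise under $V^\circ$. Give the remaining users power $1$. Unrolling the recursion yields $p_{[i]}\le e\zeta(K^2+1)\le1$ for $i\ge1$, and $M_0p_{[1]}\le2\mu^r\zeta$. Hence $p_{[0]}\le e/6+1/2<1$. The increase of the gains adds at most $K\nu\le z_k/(2K)$ to $I_k$, and $1+1/(2K)<\mu\le2$. ■

By (ii), Slater's condition and (A.3) hold. The networks used below have positive off-diagonal gains, so they are irreducible. The zero weights are inessential: replacing them by $1/K$ adds at most $1$ to the cost in (ii), which only affects constants.

### B. Deterministic algorithms

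We first split a layer into fractional parts of geometrically decreasing size, none of which the queries can tell apart from the whole layer.

*Lemma 2:* Let $X\subseteq\mathbb R^n$ be a subspace of dimension at most $d$ that contains $\mathbf 1$. Let $D\ge0$ be an integer, $\theta_s=2^{-s-1}$ for $0\le s<D$, and $\theta_D=2^{-D}$. There are vectors $g^0,\dots,g^D\ge0$ with sum $\mathbf 1$ and *levels* $\tau(l)\in\{0,\dots,D\}$, $1\le l\le n$, with the following properties, where $\hat g^s:=g^s/(n\theta_s)$.

(i) $\langle\hat g^s,x\rangle=\bar x$ for all $x\in X$. In particular, $\hat g^s$ is a probability vector.

(ii) At most $n2^{-t}$ indices have level at least $t$, and $g^s_l=0$ for $s<\tau(l)$.

(iii) For $t<s$, the mass of $\hat g^s$ on level $t$ is at most $2^{t+1}d/n$.

*Proof:* Let $Z_0=\{1,\dots,n\}$. Given $Z_t$ with $t<D$, consider the vectors $\xi\in[0,1]^n$ supported on $Z_t$ with $\xi-\frac12\mathbf 1_{Z_t}\perp X$. They form a nonempty polytope, and a vertex has at most $d$ fractional entries. Write a vertex as $\mathbf 1_{Z_{t+1}}+\phi^t$, where $\phi^t$ is its fractional part. Since $\mathbf 1\in X$, we have $|Z_{t+1}|\le|Z_t|/2$.

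Let $\tau(l)$ be the last $t$ with $l\in Z_t$, so that $\phi^t$ is supported on level $t$. Define
$$h^s=\mathbf 1_{Z_s}+\sum_{t<s}2^{t+1-s}\phi^t .$$
Then $\mathbf 1=h^0\ge h^1\ge\dots\ge h^D\ge0$, and
$$h^{s+1}-\tfrac12h^s=\mathbf 1_{Z_{s+1}}+\phi^s-\tfrac12\mathbf 1_{Z_s}\perp X.$$
Put $g^s=h^s-h^{s+1}$ for $s<D$, and $g^D=h^D$. This gives (i) and (ii). On level $t<s$ we have $g^s=2^{t+1}\theta_s\phi^t$, which gives (iii). ■

Now let
$$n=\Big\lfloor\frac{K-1}{r+1}\Big\rfloor,\qquad N=\frac{n}{(T+2)(r+1)} .$$
Since $K\le(n+1)(r+1)$, we have $N\ge K/(6T(r+1)^2)$ whenever $n\ge1$.

*Lemma 3:* Suppose that $N\ge1$, and let $D=\lfloor\log_2N\rfloor$. For every deterministic $(T,r)$-algorithm there is a layered network with $n_1=\dots=n_{r+1}=n$, whose last layer has levels $\tau$ as in Lemma 2(ii), such that the following hold.

(i) The output $p$ satisfies $fx(p)=\overline{x(p)}$.

(ii) If $S_0\ge\dots\ge S_D>0$ and $\sum_t2^{t-D}S_t\le1/3$, then the vector $x_l=S_{\tau(l)}$ satisfies the hypothesis of Lemma 1(ii).

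*Proof:* We add the known constant $\nu/2$ to all off-diagonal gains and choose the blocks while the algorithm runs.

To *fix* a layer means to apply Lemma 2 with $d=T+2$, where $X$ is spanned by $\mathbf 1$ and the restrictions to that layer of all vectors submitted so far. Layer $i\le r$ is fixed after the $i$th adjoint query is submitted and before it is answered. All remaining layers, including layer $r+1$, are fixed at the end, when the output also counts as submitted. With subscripts denoting layers, set
$$M_0=(\hat g_1^D)^T,\qquad M_i=\sum_{s=0}^Dg_i^s(\hat g_{i+1}^s)^T\quad(1\le i\le r).$$
These matrices are row-stochastic. Until layer $i+1$ is fixed, we answer as if every entry of $M_i$ were $1/n$.

These answers agree with the final blocks. Indeed, a forward query submitted before layer $i+1$ is fixed has its part $x$ in $X_{i+1}$, so $M_ix=\bar x\mathbf 1$. An adjoint query answered before then is among the first $i$. Its part $y$ therefore lies in $X_i$, and
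$$M_i^Ty=\sum_sn\theta_s\,\bar y\,\hat g^s_{i+1}=\bar y\mathbf 1 .$$
The first identity also applies to the output, which proves (i).

For (ii), let $\sigma_i$ have entries $S_{\tau_i(l)}$, and put $\beta=(2d/n)\sum_t2^tS_t$. Lemma 2(iii) gives $\langle\hat g_i^s,\sigma_i\rangle\le S_s+\beta$. Row $l$ of $M_i$ mixes only indices $s\ge\tau_i(l)$. Hence $M_i\sigma_{i+1}\le\sigma_i+\beta\mathbf 1$ for $i\ge1$, and $M_0\sigma_1\le S_D+\beta$. It follows that
$$f\sigma_{r+1}\le S_D+(r+1)\beta=S_D+\frac2N\sum_t2^tS_t\le3\sum_t2^{t-D}S_t\le1 .$$
Finally, $S_0\le2^D\le K$. ■

*Proposition 1:* Let $\kappa\ge4K^4$. If a deterministic $(T,r)$-algorithm returns an $(R,\varepsilon)$-solution for every network satisfying (A.1)–(A.3), then, for some $c=c(\alpha)>0$,
$$RT(r+1)^2e^{q\varepsilon r}\ge\begin{cases}cK&\alpha>2,\\ cK/\ln^2K&\alpha=2.\end{cases}\tag{1}$$

*Proof:* If $N<1$, then $K\le3T(r+1)^2$ and there is nothing to prove. Otherwise take the network of Lemma 3. Lemma 1(i), Lemma 3(i) and Jensen's inequality give
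$$F(p)\ge n\big(12e^{\varepsilon(r+1)}\big)^{-q}.$$
Put
$$B=\sum_{j=0}^D2^{-j(1-2/\alpha)},\qquad S_t=\frac{2^{2(D-t)/\alpha}}{3B}.$$
Then $\sum_t2^{t-D}S_t=1/3$. Since $1-2q/\alpha=-(1-2/\alpha)$, Lemma 1(ii) and Lemma 3(ii) give
$$F^*\le\sum_tn2^{-t}(S_t/2)^{-q}=n2^{-D}6^qB^{\alpha}\le\frac{2n}N6^qB^\alpha .$$
Hence $Re^{q\varepsilon(r+1)}\ge N/(2\cdot72^qB^\alpha)$. The sum $B$ is bounded for $\alpha>2$ and equals $D+1$ for $\alpha=2$. ■

For hard support, (1) and $r\le T$ give
$$T=\Omega\Big(\big(K/(R\ln^2K)\big)^{1/3}\Big).$$
A strictly feasible starting point, as required by the barrier method of [1], does not help. Indeed, the construction of Lemma 1(ii) with $x=\mathbf 1$ gives the same such point for all networks of Lemma 3.

For soft support, fix $\eta\in(0,1)$. For all large $K$, (1) shows that
$$RT\le K^{1-\eta}\ \text{ and }\ \varepsilon\ge K^{-\eta/4}\quad\Longrightarrow\quad r\ge\frac{\eta\ln K}{3q\varepsilon},\tag{2}$$
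since otherwise the left side of (1) is $O(K^{1-\eta/6}\ln^2K)$.

The same networks apply to the penalty problem [1, (27)]. Let $\mathcal A$ and $\mathcal B$ be the sets of QoS users and best-effort users. With uniform weights and the logarithmic utility suggested in [1], the objective is
$$\tilde F_\alpha(p)=\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\frac{(\mathrm{SIR}_k(p)/\gamma_k)^{1-\alpha}}{\alpha-1}-\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\ln\mathrm{SIR}_k(p).$$

*Proposition 2:* Fix $\eta\in(0,1)$ and let $K$ be sufficiently large. Let $\kappa\ge4K^4$, $2\le\alpha\le K^{\eta/4}$ and $T\le K^{1-\eta}$. If a deterministic $(T,r)$-algorithm always minimizes $\tilde F_\alpha$ up to an additive error $1$, then $r+1\ge\eta(\alpha-1)/6$.

*Proof:* We may assume $r+1\le\alpha$, so that $N\ge K^{\eta/2}/6$. Use Lemma 3 with $S_t=2^D4^{-t}/6$. The mean level is at most $1$, so Lemma 1(ii) gives $\min\tilde F_\alpha\le1-\ln(N/96)$. The output therefore satisfies
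$$\tilde F_\alpha(p)\le2-\ln(N/96)\le0 .$$
Best-effort SIRs are at most $4K^2$, so the penalty term is at most $\ln(4K^2)$. Thus $\mathrm{SIR}_k(p)^{1-\alpha}\le K\alpha\ln(4K^2)\le K^2$ for all $k\in\mathcal A$. This means that the targets are met up to $e^{-\varepsilon}$ with $\varepsilon=2\ln K/(\alpha-1)$.

Lemma 1(i), Lemma 3(i) and Jensen's inequality now give $\tilde F_\alpha(p)\ge-\ln12-\varepsilon(r+1)$. Hence $\varepsilon(r+1)\ge\ln N-O(1)\ge(\eta/3)\ln K$. ■

In this range, the slowdown for large $\alpha$ noted in [1] belongs to the problem. Increasing $\alpha$ gradually, as proposed there, cannot make the number of rounds sublinear in $\alpha$.

### C. Randomized algorithms

The adversary above adapts the network to the queries. Against randomized algorithms, the network must be drawn in advance.

*Proposition 3:* Let $\kappa\ge4K^4$. Suppose that a randomized $(T,r)$-algorithm returns an $(R,\varepsilon)$-solution with probability at least $2/3$ for every network satisfying (A.1)–(A.3). Then, for some $C=C(\alpha)$,
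$$RT\ge\frac{K^{1/(r+1)}}{\big(C(r+1)^3\ln K\big)^{r+1}}.\tag{3}$$

*Proof:* Assume that (3) fails. In particular, $T\le K$. With sufficiently large absolute constants $C_1,C_2$, put
$$\lambda=\frac1{r+1},\quad\beta=\frac\lambda{500},\quad x_0=48e^{r+1},\quad D=\lceil C_1(r+1)^3\ln K\rceil,$$
$$\theta=\frac{\beta}{11R(4x_0)^qD^r},\qquad\Delta=\Big\lceil\frac{C_2T\ln K}{\lambda\theta\beta}\Big\rceil .$$
For large $C$ we have $2\Delta\le RT(C(r+1)^3\ln K)^{r+1}\le K^{1/(r+1)}$. So layers of sizes $n_i=\Delta^i$ fit into $K$ users, and $80/\theta\le\Delta\le K$.

*Step 1: The random network.* Let $\phi_1\in\{0,1\}^{n_1}$ have independent entries with mean $\theta$, and put $M_0=\phi_1^T/(\theta n_1)$. For $1\le i\le r$, each user $l$ of layer $i+1$ draws $D$ independent uniform *pointers* into layer $i$. Each pointer to $j$ contributes $1/(D\Delta)$ to $(M_i)_{jl}$. Let $\phi_{i+1}(l)\in[0,1]$ be the mean of $\phi_i$ over the pointers of $l$. Then
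$$f_i:=M_0\cdots M_{i-1}=\phi_i^T/(\theta n_i).$$
These rows sum to at most $1/\theta\le K$. For $i\ge1$, all entries of $M_i\cdots M_j$ together sum to $n_i\le K$. So the blocks are admissible.

Add $\nu/2$ to all off-diagonal gains. In addition, replace each $M_i$ by $M_i+\sigma G_i$, where $\sigma=K^{-14}$ and the $G_i$ have independent standard Gaussian entries. With probability at least $0.96$, all these entries have modulus at most $5K$. The result is then a layered network with blocks $M_i$.

*Step 2: What success implies.* Write $n=n_{r+1}$. The means $\bar\phi_i$ form a martingale with expectation $\theta$, and $\mathrm{Var}\,\bar\phi_{r+1}\le\sum_{i\ge1}\theta/n_i\le2\theta/\Delta$. So $f\mathbf 1\in[1/2,3/2]$ with probability at least $0.9$. Each entry of $f$ is positive with probability at most $\theta D^r$. So $f$ has at most $10\theta D^rn$ positive entries with probability at least $0.9$.

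On these events, apply Lemma 1(ii) with $x_l=1/2$ on the support of $f$ and $x_l=K$ elsewhere. This gives $F^*\le11\cdot4^q\theta D^rn$.

For the output $p$, let $Z=\{l:x(p)_l\le x_0\}$. If $p$ is an $(R,\varepsilon)$-solution, then $|Z|x_0^{-q}\le RF^*$. Moreover, by Lemma 1(i), $f$ has mass at most $1/4$ outside $Z$. Consequently,
$$|Z|\le\beta n\quad\text{and}\quad f\mathbf 1_Z\ge1/4\tag{4}$$
with probability at least $2/3-0.24$. The event (4) depends only on the output and the unperturbed blocks.

*Step 3: Reduction to finite precision.* Extend the algorithm arbitrarily to inadmissible answers, keeping its limits on rounds. A round amounts to one product with each perturbed block $M+\sigma G$.

Let $P$ and $P'$ project onto the orthogonal complements of the earlier adjoint and forward queries to this block, respectively. Condition on the unperturbed blocks and the history. Then $PGP'$ is distributed as $PG'P'$ for a fresh Gaussian matrix $G'$, independently for different blocks. This follows by induction, since orthogonal components of a standard Gaussian matrix are independent.

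By linearity, a new forward query reduces to a unit vector $u$ in the range of $P'$, or to nothing. The answer is a known vector plus $P(Mu+\sigma g)$, with $g$ a fresh standard Gaussian vector. Adjoint queries are symmetric. So the run can be simulated from noisy products with unit vectors.

Let the simulator instead use *rounded* products, in which both the query and the answer are rounded entrywise to multiples of $K^{-30}$, and let it add $\sigma g$ itself. Rounding changes a product by at most $2K^{-27}$ in Euclidean norm. It thus changes the law of a noisy answer by at most $2K^{-13}$ in total variation. There are at most $K^2$ products, so the total change is below $0.05$.

Fix the simulator's coins, and pad it to exactly $r$ adjoint rounds. We obtain a deterministic procedure that uses rounded products with the unperturbed blocks and achieves (4) with probability above $0.36$. Each entry of a rounded query or answer has $K^{O(1)}$ possible values.

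*Step 4: One layer per adjoint round.* A *test for layer $i$* is a function $t$ of the answers received before the $i$th adjoint answer, with values in $[0,1]^{n_i}$ and $\bar t\le\beta$. For $i=r+1$ it may depend on all answers. Let $Q_i$ be the supremum of $\mathbb E f_it$ over these tests.

The test that equals $\mathbf 1_Z$ if $|Z|\le\beta n$, and zero otherwise, shows that $Q_{r+1}>0.09$. We prove that
$$Q_1\le3\beta,\qquad Q_{i+1}\le(1+\lambda)^2Q_i+5\beta\quad(1\le i\le r).\tag{5}$$
This gives $Q_{r+1}\le5e^2(r+1)\beta<0.08$, a contradiction.

We use the following selection bound. For each of $\Xi$ indices $\omega$, let the variables $U_{\omega,l}\in[0,1]$ be conditionally independent given a $\sigma$-field that may depend on $\omega$, with conditional means $u_{\omega,l}$. Then every random index $\omega^*$ satisfies
$$\mathbb E\sum_lU_{\omega^*,l}\le(1+\lambda)\,\mathbb E\sum_lu_{\omega^*,l}+\frac{\ln\Xi}\lambda .\tag{6}$$
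Indeed, $e^\lambda-1\le\lambda(1+\lambda)$ gives $\mathbb E\exp\big(\lambda\sum_l(U_{\omega,l}-(1+\lambda)u_{\omega,l})\big)\le1$. Sum over $\omega$ and apply Jensen's inequality.

Let $t$ be a test for layer $i+1$, where $1\le i\le r$. Condition on all blocks except $M_i$, which fixes $\phi_i$. A *record* $\omega$ consists of a list $Y$ of $i$ rounded adjoint queries to $M_i$ and a list of at most $T$ rounded forward answers of $M_i$. All these vectors have length $n_i$. So the number of records is $\Xi=K^{O(Tn_i)}$, and the choice of $C_2$ ensures
$$\ln\Xi\le\lambda\theta\beta n_{i+1}.$$
Let $\omega^*$, with list $Y^*$, be the record of the actual run before its $(i+1)$th adjoint answer.

For fixed $Y$, let $m_l(Y)$ consist of the $l$th entries of the rounded answers to $Y$. It depends only on the pointers of $l$. For a fixed record, define $t^\omega$ by rerunning the procedure with the recorded forward answers and the adjoint answers $m(Y)$ for block $i$, and with true answers for the other blocks. Then $t^\omega$ is a function of $m(Y)$, and $t^{\omega^*}=t$.

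Still for fixed $Y$, let $\pi_l$ be the conditional law, given $m_l(Y)$, of a uniformly chosen pointer of $l$. Define
$$\chi_l(Y)=\sum_j\big(\pi_l(j)-\tfrac1{n_i}\big)^+\phi_i(j),\qquad\rho_j(Y)=n_i\,\mathbb E\big(\pi_l(j)-\tfrac1{n_i}\big)^+ .$$
The vector $\rho(Y)$ does not depend on $l$. Its entries lie in $[0,1]$, since $\mathbb E\pi_l(j)=1/n_i$.

The pointers of $l$ are independent, so their mutual informations with $m_l(Y)$ sum to at most the entropy of $m_l(Y)$, which is $O(r\ln K)$. By Pinsker's inequality, convexity and the choice of $C_1$,
$$\overline{\rho(Y)}=\mathbb E\,\|\pi_l-\text{uniform}\|_{\mathrm{TV}}\le\sqrt{O(r\ln K)/D}\le\beta .$$
The list $Y^*$ is chosen before the $i$th adjoint answer arrives. Hence $\rho(Y^*)$ is a test for layer $i$.

Given $m(Y)$, the variables $t^\omega_l\phi_{i+1}(l)$ are independent, with means at most $t_l^\omega\bar\phi_i+\chi_l(Y)$. The variables $\chi_l(Y)\in[0,1]$ are themselves independent, with mean $\theta f_i\rho(Y)$. Apply (6) to both families, divide by $\theta n_{i+1}$, and average over the other blocks. This gives
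$$\mathbb Ef_{i+1}t\le(1+\lambda)\beta+(1+\lambda)^2\,\mathbb Ef_i\rho(Y^*)+(2+\lambda)\beta,$$
which proves the recursion in (5).

For $i=0$, a record contains only forward answers and determines the test. One application of (6) gives $Q_1\le(1+\lambda)\beta+\beta$. ■

For $r=0$, (3) reads $RT=\Omega(K/\ln K)$. If $RT$ is polylogarithmic in $K$, taking logarithms in (3) gives $r=\Omega(\sqrt{\ln K/\ln\ln K})$.

## IV. Nearly Matching Algorithms for Soft QoS Support

Both algorithms below work in the model of Definition 2. They submit only nonnegative vectors, which can be scaled to respect the power limits. Throughout this section, $0<\varepsilon\le1$ and
$$\delta=\frac\varepsilon{2\alpha},\qquad\ell=\ln\frac{K\kappa}\varepsilon,\qquad h=\ln\frac{2\ell}\varepsilon .$$
Call a budget $\Phi$ *attainable* if some $p^\circ\in[\delta\kappa^{-2},1]^K$ satisfies $F(p^\circ)\le\Phi$ and $\mathrm{SIR}_k(p^\circ)\ge e^{-\delta}\gamma_k$ for all $k$. By (A.2), all SIRs under such a vector lie in $[\delta\kappa^{-3},\kappa]$.

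*Lemma 4:* Suppose that a procedure uses at most $T_0\ge1$ rounds and, for every attainable $\Phi$, returns $p$ with $F(p)\le\varrho\Phi$ and $\mathrm{SIR}_k(p)\ge e^{-2\delta}\gamma_k$ for all $k$. Then $O(h)$ calls and $O(h)$ further forward rounds yield a $(\varrho e^{\varepsilon/2},\varepsilon)$-solution.

*Proof:* Raise all entries of an optimal vector to at least $\delta\kappa^{-2}$. Each $I_k$ grows by at most $\delta/\kappa\le\delta z_k$. So the cost $F^\circ$ of the new vector is attainable, and $F^\circ\le e^{q\delta}F^*$. Moreover, $F^\circ/\|w\|_1\in[\kappa^{-q},(\kappa^3/\delta)^q]$.

Cover this range by a geometric grid of ratio $e^\delta$ and use bisection. A budget is accepted if the returned vector satisfies the stated inequalities, which one forward round decides. All budgets of at least $F^\circ$ are accepted. So $O(h)$ steps find an accepted budget of at most $e^\delta F^\circ\le e^{\varepsilon/2}F^*$. ■

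### A. Power control without the adjoint network

*Proposition 4:* Under (A.1)–(A.3), for every $R\ge1$ and $0<\varepsilon\le1$, a deterministic algorithm finds an $(R,\varepsilon)$-solution with $O\big((1+K/R)\,\varepsilon^{-3}\ell^4h^2\big)$ forward rounds and no adjoint round.

*Proof:* Let $\Phi$ be attainable, with witness $p^\circ$. Split the users into $m=\lceil K/g\rceil$ groups of size at most $g$, and let $j(k)$ be the group of user $k$. Given *allowances* $a\in\mathbb R^m_{++}$, define the targets
$$x_k(a)=\max\{e^{-\delta}\gamma_k,\ (w_k/a_{j(k)})^{1/q}\}.$$
Let $X=\mathrm{diag}(x(a))$, $L=\lceil(2/\delta)\ln(4\kappa^2/\delta)\rceil$ and $J=\lceil(2/\delta)\ln(eK)\rceil$. Put
$$y_t=(XV)^{t-1}Xz,\qquad G(a)=\sum_k\Big(\sum_{t=1}^Ly_{t,k}\Big)^J .$$
One evaluation of $G$ takes at most $L$ forward rounds.

*Small $G$ suffices.* If $G(a)\le eK$, then $\sum_ty_t\le e^{\delta/2}\mathbf 1$. So $p=\sum_{t=1}^{L-1}e^{-t\delta/2}y_t$ lies in $[0,1]^K$, and
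$$e^{-\delta/2}X(Vp+z)=p+e^{-L\delta/2}y_L .$$
By (A.2), $y_L\le e^{\delta/2}\kappa\,x(a)$ and $p\ge e^{-\delta/2}x(a)/\kappa$. Hence the right side is at most $(1+\delta/2)p$. It follows that
$$\mathrm{SIR}_k(p)\ge e^{-\delta}x_k(a),\qquad F(p)\le e^{q\delta}g\|a\|_1.\tag{7}$$

*A comparison point.* Let $a_j^\circ=\Phi/m+\max_{k:\,j(k)=j}w_k\mathrm{SIR}_k(p^\circ)^{-q}$. Then $\|a^\circ\|_1\le2\Phi$, and $p^\circ$ meets the targets $x(a^\circ)$. Iterating $p^\circ\ge X(Vp^\circ+z)$ shows that $G(a^\circ)\le K$.

The function $G$ is a polynomial of degree at most $LJ$ in $x(a)$, with nonnegative coefficients. It is therefore a sum of products of positive, nonincreasing, log-convex functions of the single variables $a_j$. Let $D_j(a)\ge0$ be minus its right partial derivative in $a_j$. By the product form, $D_j$ is nonincreasing in every coordinate, and $-(D_j/G)_j$ is a subgradient of the convex function $\ln G$. Hence
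$$\ln\frac{G(a)}K\le\frac{2\Phi\max_jD_j(a)}{G(a)}.\tag{8}$$

*The search.* Start with $a_j=\Phi/m$. Then $x(a)\le2Kx(a^\circ)$, so $G(a)\le Ke^{i_0}$ with $i_0=\lceil LJ\ln(2K)\rceil$. Run phases $i=i_0,i_0-1,\dots,2$. Phase $i$ starts with $G\le Ke^i$ and visits each group once. It increases $a_j$ in steps of $2\Phi/(mi)$ until a step lowers $G$ by less than $Ke^{i-2}/m$, and it keeps this last step.

A phase has at most $(e^2+1)m\le9m$ steps and adds at most $18\Phi/i$ to $\|a\|_1$. At its end, monotonicity of the $D_j$ gives $D_j\le Ke^{i-2}i/(2\Phi)$ for all $j$. If $G>Ke^{i-1}$ still held, (8) would give $i-1<i/e$, which is false for $i\ge2$.

So the search ends with $G(a)\le eK$ and $\|a\|_1\le(1+18\ln i_0)\Phi=O(h\Phi)$. It uses $O(mi_0L)=O(m\varepsilon^{-3}\ell^4)$ rounds. By (7) and Lemma 4, we obtain a ratio of at most $C_0hg$, for a constant $C_0$, in $O(m\varepsilon^{-3}\ell^4h)$ rounds.

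If $R\ge C_0h$, choose $g=\lfloor R/(C_0h)\rfloor$. Otherwise read $V$ in $K\le C_0hK/R$ rounds and solve the problem exactly. ■

Let $\varepsilon$ be fixed, $4K^4\le\kappa\le K^{O(1)}$ and $R\le K$. By Propositions 3 and 4, the number of rounds needed without the adjoint network is then $K/R$ up to polylogarithmic factors, with or without randomization. By Proposition 1, $o(\log K)$ adjoint rounds save a deterministic algorithm at most a factor $K^{o(1)}$.

### B. Power control with the adjoint network

*Proposition 5:* Under (A.1)–(A.3), for every $0<\varepsilon\le1$, a deterministic algorithm finds an $(e^\varepsilon,\varepsilon)$-solution in $O(\varepsilon^{-1}\ell^2h)$ rounds.

*Proof:* By Lemma 4, it suffices to achieve $\varrho=e^{q\delta}$ in $O(\ell^2/\varepsilon)$ rounds for an attainable $\Phi$.

*A saddle-point formulation.* Put $b=\ln(\kappa^3/\delta)$ and $M=810b$. Let $\mathcal X$ be the known compact convex set of all $x=(s,u)\in[-b,0]^K\times[-b,b]^K$ with
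$$e^{-u_k}\ge e^{-\delta}\gamma_k\ \ \forall k,\qquad\sum_kw_ke^{qu_k}\le\Phi .$$
It contains $x^\circ=(\ln p^\circ,-\ln\mathrm{SIR}(p^\circ))$. A budget with empty $\mathcal X$ is rejected.

Treat the noise as transmitter $0$, with $v_{k0}=z_k$, $s_0=0$ and $p_0=1$. On the set of pairs $(k,l)$ with $v_{kl}>0$, define
$$G(x)_{kl}=\ln I_k(\mathbf 1)+s_l-s_k-u_k,\qquad(Ax)_{kl}=s_l+s_k+u_k .$$
For a probability vector $\pi$ on these pairs, with row sums $\lambda_k$, let
$$H(\pi)=\sum_{k,l}\pi_{kl}\ln\frac{\pi_{kl}I_k(\mathbf 1)}{\lambda_kv_{kl}} .$$
The log-sum inequality gives
$$\langle\pi,G(x)\rangle-H(\pi)\le\sum_k\lambda_k\big(-\ln\mathrm{SIR}_k(e^s)-u_k\big),\tag{9}$$
with equality if $\pi_{kl}=\lambda_kv_{kl}e^{s_l}/I_k(e^s)$. The right side vanishes at $x^\circ$.

*The iteration.* Let $(\pi_0)_{kl}=v_{kl}/(KI_k(\mathbf 1))$ and
$$J_t(\pi,\xi)=\langle\pi,\xi\rangle-tH(\pi)-M\,\mathrm{KL}(\pi\|\pi_0).$$
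Products of vectors are taken entrywise, and $d_t=A^T\pi_t$. Start from $\xi_0=0$ and any $x_0\in\mathcal X$. For $t=1,\dots,N$, set
$$\begin{aligned}
\pi_t&=\arg\max_\pi J_t\big(\pi,\xi_{t-1}+G(x_{t-1})\big),\\
x_t&=\arg\min_{x\in\mathcal X}\ \langle\pi_t,G(x)\rangle+\tfrac1b\big(\langle d_t,x^2\rangle-2\langle d_{t-1},x_{t-1}x\rangle\big),\\
\xi_t&=\xi_{t-1}+G(x_t)-e_t,\qquad e_t:=\tfrac1bA(x_t^2-x_{t-1}^2).
\end{aligned}$$

Every second argument of $J_t$ has the form $\xi_{kl}=\rho_k+y_l$ with known $\rho$ and $y$, and $y_0=0$. Put $p_l=\exp(y_l/(t+M))$. Since $\mathrm{KL}(\pi\|\pi_0)=H(\pi)+\sum_k\lambda_k\ln(K\lambda_k)$, the maximizer of $J_t(\cdot,\xi)$ is
$$\pi^*_{kl}=\lambda_k\frac{v_{kl}p_l}{I_k(p)},\qquad\lambda_k\propto e^{\rho_k/M}\Big(\frac{I_k(p)}{I_k(\mathbf 1)}\Big)^{1+t/M}.$$
After an initial measurement of $I(\mathbf 1)$, one forward round gives the row sums of $\pi^*$. One adjoint round, with input $(\lambda_k/I_k(p))_k$, gives its column sums. The update of $x_t$ needs nothing else. The chain rule for relative entropy also gives
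$$J_t(\pi^*,\xi)-J_t(\pi,\xi)\ge M\,\mathrm{KL}(\pi\|\pi^*)\ge M\|\sqrt\pi-\sqrt{\pi^*}\|_2^2.\tag{10}$$

*Convergence.* Let $\hat\pi_t$ maximize $J_t(\cdot,\xi_t)$, with value $W_t$. Then $\hat\pi_0=\pi_0$ and $W_0=0$. Put
$$\mu_t=\|\sqrt{\hat\pi_t}-\sqrt{\pi_t}\|_2,\quad\mu_t'=\|\sqrt{\pi_t}-\sqrt{\hat\pi_{t-1}}\|_2,\quad\Delta_t=G(x_t)-G(x_{t-1})-e_t .$$
Applying (10) at the maximizers $\pi_t$ and $\hat\pi_{t-1}$ gives
$$W_t-W_{t-1}\le\langle\pi_t,G(x_t)-e_t\rangle-H(\pi_t)+\langle\hat\pi_t-\pi_t,\Delta_t\rangle-M(\mu_t^2+\mu_t'^2).$$

Let $U_t=\frac2b\langle d_t,x_t(x^\circ-x_t)\rangle$ and $\omega_t^2=\langle d_{t-1},(x_t-x_{t-1})^2\rangle$. Since $\|d_t\|_1\le3$, we have $|U_t|\le12b$. First-order optimality of $x_t$ gives
$$\begin{aligned}\langle\pi_t,G(x_t)-G(x^\circ)\rangle&\le\tfrac2b\langle d_tx_t-d_{t-1}x_{t-1},\,x^\circ-x_t\rangle\\&=U_t-U_{t-1}+\langle\pi_{t-1},e_t\rangle-\omega_t^2/b .\end{aligned}$$
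Combining the last two displays with (9) at $x^\circ$, we obtain
$$W_t-W_{t-1}\le U_t-U_{t-1}+E_t-\omega_t^2/b-M(\mu_t^2+\mu_t'^2),\tag{11}$$
where $E_t=\langle\pi_{t-1}-\pi_t,e_t\rangle+\langle\hat\pi_t-\pi_t,\Delta_t\rangle$.

To bound $E_t$, let $\varphi=A|x_t-x_{t-1}|$. Then
$$|e_t|\le2\varphi,\qquad|\Delta_t|\le3\varphi,\qquad\varphi\le6b,\qquad\langle\pi_{t-1},\varphi^2\rangle\le3\omega_t^2 .$$
Any two vectors $\pi,\pi'$ among $\pi_{t-1},\pi_t,\hat\pi_t$ satisfy $\|\sqrt\pi-\sqrt{\pi'}\|_2\le\eta_t:=\mu_{t-1}+\mu_t'+\mu_t$. By the Cauchy–Schwarz inequality,
$$\langle|\pi-\pi'|,\varphi\rangle\le\eta_t\|(\sqrt\pi+\sqrt{\pi'})\varphi\|_2\le2\eta_t(\sqrt3\,\omega_t+6b\eta_t).$$
Hence
$$E_t\le10\sqrt3\,\eta_t\omega_t+60b\eta_t^2\le\omega_t^2/b+135b\eta_t^2 .$$
Since $\sum_t\eta_t^2\le6\sum_t(\mu_t^2+\mu_t'^2)$ and $M=810b$, summing (11) yields $W_N\le24b$.

Let $x=(s,u)\in\mathcal X$ be the average of $x_1,\dots,x_N$. Then $\xi_N\ge NG(x)-3b$ entrywise. Fix $k$, and let $\pi$ be supported on row $k$ with equality in (9). Since $s\in[-b,0]^K$, we have $\mathrm{KL}(\pi\|\pi_0)\le b+\ln K$. Thus $J_N(\pi,\xi_N)\le W_N$ implies
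$$-\ln\mathrm{SIR}_k(e^s)-u_k\le\frac{27b+M(b+\ln K)}N .$$
The right side is at most $\delta$ for some $N=O(\ell^2/\varepsilon)$. By the definition of $\mathcal X$, the vector $p=e^s$ then satisfies $\mathrm{SIR}_k(p)\ge e^{-2\delta}\gamma_k$ for all $k$, and $F(p)\le e^{q\delta}\Phi$. ■

For polynomial $\kappa\ge4K^4$, this exceeds the lower bound (2), where that bound applies, by a factor $O(h\ln K)$.

## V. Conclusions

For fixed $\alpha\ge2$, polynomial dynamic range and a constant ratio, deterministic power control needs polynomially many rounds under hard QoS support. Polylogarithmically many suffice at any fixed tolerance. This gives a quantitative reason for the preference for soft support in [1]. In the range of (2), the number of adjoint rounds cannot be reduced below order $\varepsilon^{-1}\log K$, even by a central controller. Randomization does not permit a constant number of adjoint rounds together with polylogarithmically many forward rounds.

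Three gaps remain. For deterministic hard support, the lower bound is about $K^{1/3}$ and the upper bound is $K$. We do not know whether the exponent $1/(r+1)$ in (3) is attained for $r\ge1$, and (1) is proved only for deterministic algorithms. Finally, the hard networks are general gain matrices, so networks governed by a geometric path-loss law may be easier.
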